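# Sharp bounds on bandwidth selection for kernel regression with long-range dependent mixing errors

Claude

*Autonomous unpublished manuscript*

## Summary

When regression errors have covariances $\gamma(k)\sim Ck^{-\alpha}$ with $0<\alpha<1$, plug-in selectors aim at the fixed bandwidth of least mean integrated squared error. For a nonnegative kernel and a smooth trend with nonvanishing bias, we show that this target has the wrong order whenever the strong mixing coefficients of the errors are $o(k^{-\alpha/4})$. Its integrated squared error, divided by that of the best bandwidth for the sample, tends to infinity in probability. If the coefficients are $O(k^{-\beta})$ with $\beta>\alpha/4$, the ratio grows at least as an explicit power of the sample size.

We also find the exact worst-case order of the mean integrated squared error attainable with a data-driven bandwidth. For $\beta>\alpha/4$ it beats every fixed bandwidth by a power of the sample size. It is reached by an algorithm that needs only a bound on the first two derivatives of the trend. Pulse processes having exactly the covariances of fractionally differenced noise show that the threshold $\alpha/4$ and both rates are sharp. For these processes, above the threshold, the rescaled best bandwidth has a random limit, and the short-memory plug-in formula with a suitably long lag is asymptotically optimal.

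*Some key words:* Integrated squared error; Long memory; Lower bound; Plug-in method; Stable law; Strong mixing.

## 1. Introduction

Suppose that a smooth trend $g$ on $[0,1]$ is observed with stationary errors of mean zero,
$$x_i=g(t_i)+\varepsilon_i\qquad(i=1,\dots,n),\tag{1}$$
and is estimated, with kernel $K$ and bandwidth $h$, by
$$\hat g_h(t)=h^{-1}\sum_{i=1}^n x_i\int_{(i-1)/n}^{i/n}K\Big(\frac{t-u}{h}\Big)\,du.\tag{2}$$
If the error covariances decay as $k^{-\alpha}$ with $0<\alpha<1$, the mean integrated squared error is least at a bandwidth of order $n^{-\alpha/(4+\alpha)}$. Its minimum has order $n^{-4\alpha/(4+\alpha)}$, a rate that Hall & Hart (1990) showed to be unimprovable for a class of Gaussian errors.

Ray & Tsay (1997) modified the short-memory plug-in rule of Herrmann, Gasser & Kneip (1992) so as to estimate this bandwidth. Their only conditions on the errors are strict stationarity, finite moments and the decay of the covariances. Their simulations judge a bandwidth by a different criterion, the ratio of its integrated squared error to that of the best bandwidth for the sample. For independent errors the two criteria agree to first order (Härdle, Hall & Marron, 1988). We ask how far apart they can be under Ray & Tsay's conditions, and how much can be gained by abandoning the usual target.

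Other work on smoothing under long memory also takes the risk at a fixed smoothing parameter as its guide. This includes the resampling methods of Hall, Lahiri & Polzehl (1995), the plug-in algorithms of Beran & Feng (2002) and the penalties of Caron, Dedecker & Michel (2021); see also Caron Parte, Dedecker & Michel (2026). Caron et al. (2021) found that simulated risk curves for a slowly mixing Markov chain resemble those for Gaussian long memory. Such curves, however, depend on the covariances alone. Claeskens & Hall (2002) showed that dependence can affect realised loss and risk differently in density estimation for functions of Gaussian processes. Deb & Mukherjee (2024) obtained independent-data rates for empirical risk minimisation over complex classes when mixing coefficients are not summable.

It is known that, when long memory is generated by heavy-tailed durations, partial sums are typically much smaller than their standard deviation (Taqqu & Levy, 1986; Mikosch et al., 2002; Hsieh, Hurvich & Soulier, 2007). This does not settle the bandwidth question. The integrated squared error averages over a growing number of windows, and an event that is rare in one window may be common in the sample. We locate the mixing rate at which the averaging ceases to restore the usual answer, and determine the consequences beyond it. To our knowledge, the threshold and the resulting bounds for bandwidth selection are new.

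Section 2 defines the criteria and the bandwidths. Section 3 gives results for general mixing errors, and § 4 constructs errors for which the bounds are attained. The Appendix contains the proofs.

## 2. Criteria and bandwidths

### 2·1. *The long-memory bandwidth*

Fix $0<\delta<\frac12$ and a Lipschitz weight $v$, with $0\le v\le1$, that is positive exactly on $(\delta,1-\delta)$. Write $\|f\|^2=\int vf^2$, $R(F)=\int F^2$ and $F_h=h^{-1}F(\cdot/h)$. All bandwidths lie in $[1/n,\delta]$, after truncation if necessary. Let $h_*$ be the smallest minimiser of $\mathrm{ISE}(h)=\|\hat g_h-g\|^2$, and put
$$\mathrm{RISE}(h)=\mathrm{ISE}(h)/\mathrm{ISE}(h_*).$$
Ray & Tsay tabulate the median of such a ratio.

Let $\theta=\{\int x^2K(x)\,dx\}^2\|g''\|^2$. If $\gamma(k)=\mathrm{cov}(\varepsilon_0,\varepsilon_k)\sim C_3k^{-\alpha}$, the minimiser of $E\{\mathrm{ISE}(h)\}$ is asymptotic to
$$h_{\rm opt}=\Big(\frac{\alpha C_3C_4}{n^\alpha\theta}\Big)^{1/(4+\alpha)},\qquad C_4=\int v\iint|x-y|^{-\alpha}K(x)K(y)\,dx\,dy\tag{3}$$
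(Hall & Hart, 1990). This is the bandwidth that Ray & Tsay estimate.

### 2·2. *The short-memory formula with a long lag*

The rule of Herrmann et al. (1992) has the form
$$\hat h_{\rm sm}=\{C_1\hat S_m/(n\hat\theta)\}^{1/5},\qquad C_1=R(K)\int v,\tag{4}$$
where $\hat S_m$ estimates $\sum_k\gamma(k)$ from lags of order at most $m$. In place of their estimator of this sum we use
$$\hat S_m=\frac{m\,\|\hat g_{b/2}-\hat g_b\|^2}{R(W)\int v},\qquad b=m/n,\quad W=K_{1/2}-K.\tag{5}$$
Any consistent estimator of $\theta$ may serve as $\hat\theta$. One example uses a kernel estimate of $g''$ with bandwidth $1/\log n$. Although $\sum_k\gamma(k)$ is infinite under long memory, we shall see that (4) can be the right formula.

### 2·3. *A halving algorithm*

The next selector uses no information about the errors, but requires a number $B\ge\max(\sup|g'|,\sup|g''|)$. It compares estimates at different bandwidths, as does the method of Lepskii (1990). Here the threshold is a bound on the bias rather than on the noise.

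ALGORITHM.

*Step* 1. Set $h=\delta$.

*Step* 2. If $h/2<n^{-1/2}$ or $\|\hat g_{h/2}-\hat g_h\|>2Bh^2$, stop and return $\hat h_B=h$.

*Step* 3. Otherwise replace $h$ by $h/2$ and go back to Step 2.

## 3. Asymptotic results

The following conditions are in force throughout.

*Assumption* 1. The design points are $t_i=(i-\frac12)/n$.

*Assumption* 2. The errors are strictly stationary, with mean zero and all moments finite. For some $C_3>0$ and $0<\alpha<1$, $\gamma(k)\sim C_3k^{-\alpha}$.

*Assumption* 3. The derivative $g''$ is Lipschitz, $\theta>0$, and $\|K_h*g-g\|>0$ for $0<h\le\delta$.

*Assumption* 4. The kernel is a symmetric Lipschitz probability density on the real line, vanishing outside $[-1,1]$.

Assumption 2 is that of Ray & Tsay. The last part of Assumption 3 excludes trends that some bandwidth reproduces without bias. It holds for strictly convex trends and for both trends in their simulations.

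Let $a(k)$ be the supremum of $|\mathrm{pr}(A\cap A')-\mathrm{pr}(A)\mathrm{pr}(A')|$ over $A\in\sigma(\varepsilon_i:i\le0)$ and $A'\in\sigma(\varepsilon_i:i\ge k)$. We consider the condition
$$a(k)=O(k^{-\beta}).\tag{6}$$
It is empty for $\beta=0$. Under Assumption 2, the covariance inequality of Davydov (1968) rules out $\beta>\alpha$, so we take $0\le\beta\le\alpha$. Define
$$k_n=n^{1/(1+\beta)},\qquad s_n=k_n^{1-\alpha},\qquad h_0=(s_n/n)^{1/5}=n^{-(\alpha+\beta)/\{5(1+\beta)\}}.$$
Informally, a typical sample shows no dependence beyond lag $k_n$, and $s_n$ is the order of the sum of the covariances up to that lag.

THEOREM 1. *Let $\hat h$ be any selector with $h_{\rm opt}/\hat h=O_p(1)$.*

(i) *If $a(k)=o(k^{-\alpha/4})$, then $\mathrm{RISE}(\hat h)\to\infty$ in probability.*

(ii) *If (6) holds with $\beta>\alpha/4$, then $\mathrm{ISE}(h_*)=O_p(h_0^4)$ and*
$$\frac1{\mathrm{RISE}(\hat h)}=O_p(n^{-\rho}),\qquad\rho=\frac{4(1-\alpha)(4\beta-\alpha)}{5(1+\beta)(4+\alpha)}.$$

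(iii) *Let (6) hold with $\beta>(4+5\alpha)/16$, and let $n^{1/5}\tilde h$ be bounded away from zero and infinity in probability. Then $\mathrm{ISE}(\tilde h)/\mathrm{ISE}(\hat h)\to0$ in probability.*

The theorem covers $h_{\rm opt}$ itself and every selector whose ratio to $h_{\rm opt}$ tends to one. Better estimation of $\alpha$, $C_3$ or $\theta$ therefore cannot help. Under the condition of (iii), it is better to ignore the long memory altogether.

The next result describes the criterion that takes the place of the one behind (3).

THEOREM 2. *Let (6) hold with $\beta>\alpha/4$. Choose $m$ so that $m/k_n\to\infty$ and $m/(nh_0)\to0$, and put $V_n=C_1\hat S_m/s_n$.*

(i) *We have $V_n=O_p(1)$ and, uniformly for $u$ in compact subsets of $(0,\infty)$,*
$$h_0^{-4}\,\mathrm{ISE}(uh_0)=\tfrac14\theta u^4+V_n/u+o_p(1).\tag{7}$$

(ii) *If also $1/V_n=O_p(1)$, then $\hat h_{\rm sm}/h_*\to1$ and $\mathrm{RISE}(\hat h_{\rm sm})\to1$ in probability, and*
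$$h_0^{-4}\,\mathrm{ISE}(h_*)=\tfrac54\theta^{1/5}V_n^{4/5}+o_p(1).$$

The noise term in (7) is proportional to $u^{-1}$, as under short memory, and not to $u^{-\alpha}$. Admissible lags exist precisely when $\beta>\alpha/4$. The choice $m=n^{4/5}$ works whenever $\beta>\frac14$, while for smaller $\beta$ the choice depends on the parameters. The condition in (ii) is verified for the errors of § 4.

Ray & Tsay suggest that growth of the short-memory bandwidth with $m$ signals long memory. In the setting of (ii), the growth of (4) stops beyond $k_n$, since all admissible lags give equivalent bandwidths.

These results concern typical samples. The gain persists in expectation, although often at a different rate. Put
$$r_n=\begin{cases}n^{-4\alpha/(4+\alpha)}&(\beta\le\alpha/4),\\ n^{-3\alpha/(3+\alpha-\beta)}&(\beta>\alpha/4,\ 4\alpha+\beta<3),\\ n^{-4(\alpha+\beta)/\{5(1+\beta)\}}\log n&(\beta>\alpha/4,\ 4\alpha+\beta=3),\\ n^{-4(\alpha+\beta)/\{5(1+\beta)\}}&(\beta>\alpha/4,\ 4\alpha+\beta>3).\end{cases}$$

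THEOREM 3. *If (6) holds with $0\le\beta\le\alpha$, then $E\{\mathrm{ISE}(\hat h_B)\}=O(r_n)$.*

For $\beta>\alpha/4$, the mean integrated squared error of $\hat h_B$ is thus smaller, by a power of $n$, than that of the best fixed bandwidth. Without any mixing, $\hat h_B$ still attains the rate of Hall & Hart. Gaussian errors satisfying Assumption 2 are not strongly mixing (Ibragimov & Rozanov, 1978), so there is no conflict with the Gaussian theory.

## 4. An example attaining the bounds

Let $\gamma(k)\sim C_3k^{-\alpha}$ be any sequence whose second differences satisfy
$$\Delta_\ell=\gamma(\ell-1)-2\gamma(\ell)+\gamma(\ell+1)\ge0\quad(\ell\ge1),\qquad\Delta_\ell\sim\alpha(1+\alpha)C_3\ell^{-2-\alpha}.\tag{8}$$
The ARFIMA$(0,d,0)$ covariances, with $\alpha=1-2d$, qualify. Indeed, the formula of Hosking (1981) can be written as $\gamma(k)=\gamma(0)E(Y^k)$, where $Y$ has the beta distribution with parameters $d$ and $1-2d$. Then $\Delta_\ell=\gamma(0)E\{Y^{\ell-1}(1-Y)^2\}$, and (8) follows.

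Fix $\beta\in[\alpha/4,\alpha]$. At each integer time $s$, and for each $\ell\ge1$, start a Poisson number of pulses of length $\ell$, with mean $\lambda_\ell=\ell^{\alpha-\beta}\Delta_\ell$. Each pulse adds $\pm\ell^{(\beta-\alpha)/2}$ to $\varepsilon_s,\dots,\varepsilon_{s+\ell-1}$, with a single fair sign. All counts and signs are independent. We call the sum the pulse process with parameter $\beta$.

For $\beta=\alpha$ this is the difference of two infinite-server queues, a long-memory model discussed by Cox (1984). Matching fractional covariances by a distribution of durations is an idea of Parke (1999). The varying heights let us change the mixing rate while holding the covariances fixed.

PROPOSITION 1. *The pulse process has covariance function $\gamma$, and satisfies Assumption 2 and (6).*

THEOREM 4. *Let the errors be the pulse process with parameter $\beta\in[\alpha/4,\alpha]$, and put $\kappa=(1+\beta)/(2+\beta-\alpha)$.*

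(i) *If $\beta>\alpha/4$, then $V_n$ of Theorem 2 converges in distribution to a positive stable variable $V$ with*
$$E(e^{-zV})=\exp\Big[-\frac{\alpha(1+\alpha)C_3\Gamma(1-\kappa)}{1+\beta}\{zR(K)\}^\kappa\int v^\kappa\Big].$$
*Consequently $\mathrm{RISE}(\hat h_{\rm sm})\to1$ in probability and, in distribution,*
$$h_*/h_0\to(V/\theta)^{1/5},\qquad(h_0/h_{\rm opt})^4\,\mathrm{RISE}(h_{\rm opt})\to\tfrac15(\theta/V)^{4/5}.$$

(ii) *If $\beta=\alpha/4$, then $\mathrm{RISE}(h_{\rm opt})=O_p(1)$.*

(iii) *There is $c>0$ such that $E\{\mathrm{ISE}(h_*)\}\ge cr_n$ for all large $n$.*

Since $(h_{\rm opt}/h_0)^4$ is a constant multiple of $n^\rho$, part (i) shows that the exponent in Theorem 1(ii) is exact. Part (ii) shows that $o$ cannot be replaced by $O$ in Theorem 1(i).

Part (iii) bounds the risk of every selector, even one that knows $g$. For $\beta<\alpha/4$, the pulse process with parameter $\alpha/4$ also satisfies (6). Hence $r_n$ is, for every $\beta\in[0,\alpha]$, the best rate that a choice of bandwidth can guarantee under Assumption 2 and (6).

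Table 1. *Exponents of $n^{-1}$ in the error, and the exponent $\rho$, for the pulse process with $\beta=\alpha$*

| $\alpha$ | Best fixed bandwidth, mean | Best selector, mean | Best selector, in probability | $\rho$ |
|---|---|---|---|---|
| 0·1 | 0·098 | 0·100 | 0·145 | 0·048 |
| 0·2 | 0·190 | 0·200 | 0·267 | 0·076 |
| 0·4 | 0·364 | 0·400 | 0·457 | 0·094 |
| 0·8 | 0·667 | 0·711 | 0·711 | 0·044 |

The first three rows of Table 1 use the values of $\alpha$ tabulated by Ray & Tsay. For $\beta=\alpha<\frac35$, the whole trend is estimated with risk of order $n^{-\alpha}$, the order of the variance of the sample mean. The differences between exponents are modest, and we make no claim about moderate sample sizes. Our lower bounds concern the estimator (2) with one global bandwidth, and do not cover other estimators of $g$.

## Appendix

### *Proofs*

Positive constants $c$ and $C$ may depend on $g$, $K$, $v$, $B$ and the law of the errors. Under (6) we write $\kappa=(1+\beta)/(2+\beta-\alpha)<1$.

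Let $e(u)=\varepsilon_i$ on $((i-1)/n,i/n]$, with $e=0$ outside $(0,1]$. Put
$$e_h=K_h*e,\qquad Z(u)=\int_0^ue,\qquad U=\int_0^1|Z|.$$

We use the inequality of Volkonskii & Rozanov (1959). If complex variables $\xi_1,\dots,\xi_J$ of modulus at most one depend on successive blocks of errors at distance at least $k$ from each other, then $|E\prod\xi_j-\prod E\xi_j|\le16(J-1)a(k)$.

Let $Q$ be a nonnegative quadratic form in the errors of these blocks. Then $e^{-Q}=E_G\exp(iG^{\rm T}\varepsilon)$ for a suitable centred Gaussian vector $G$, independent of the errors. Applying the inequality conditionally on $G$ gives
$$|E(e^{-Q})-E^*(e^{-Q})|\le16(J-1)a(k),\tag{A1}$$
where under $E^*$ the blocks are independent and keep their own laws.

LEMMA A1. *Let $Q=\int\{\sum_iw_i(y)\varepsilon_i\}^2\mu(dy)$, where the sum is over $N$ consecutive indices. Suppose that the mass of $\mu$, $\sum_i|w_i(y)|$ and $m\max_i|w_i(y)|$ are bounded by a fixed constant, where $m\ge1$. Then, for $t>0$ and integers $k\ge1$,*
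$$E(Q)\le Cm^{-\alpha},\qquad\mathrm{pr}(Q>t)\le C\Big\{\frac{k^{1-\alpha}}{mt}+\frac{Na(k)}k\Big\}.\tag{A2}$$
*Under (6),*
$$\mathrm{pr}(Q>t)\le CN(Nmt)^{-\kappa}.\tag{A3}$$
*In particular, $Q=O_p(s_n/m)$ when (6) holds and $N=n$.*

*Proof.* Splitting at $|i-j|=m$ gives $\sum_j|w_j\gamma(i-j)|\le Cm^{-\alpha}$, which bounds $E(Q)$.

Cut the indices into blocks of length $k$. Let $Q_1$ and $Q_2$ be the forms obtained by keeping only the odd or only the even blocks, so that $Q\le2Q_1+2Q_2$. For $j=1,2$,
$$E^*(Q_j)\le Cm^{-1}\sum_{|l|<k}|\gamma(l)|\le Ck^{1-\alpha}/m.$$
By (A1),
$$(1-e^{-1/4})\,\mathrm{pr}(Q_j>t/4)\le E(1-e^{-Q_j/t})\le E^*(Q_j)/t+16Na(k)/k.$$
This proves (A2).

If $Nmt<1$, then (A3) is trivial. Otherwise take $k=\lceil(Nmt)^{1/(2+\beta-\alpha)}\rceil$ in (A2). The last assertion follows from $(ns_n)^\kappa=n$. □

The lemma applies to $\|e_h\|^2$ with $m=nh$, and to $\int_0^1Z^2\ge U^2$ with $m=n$. It also applies, with $m=nH$, to
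$$\Omega(H)^2=H^{-3}\int_0^1\int_{-H}^H\{Z(t-z)-Z(t)\}^2\,dz\,dt.$$
If $F$ is Lipschitz and vanishes outside $[-1,1]$, then $F_H*e(t)=\int(F_H)'(z)\{Z(t-z)-Z(t)\}\,dz$. By the Cauchy–Schwarz inequality,
$$\int_0^1(F_H*e)^2\le R(F')\,\Omega(H)^2.\tag{A4}$$

LEMMA A2. *Put $q_h=h^{-2}(K_h*g-g)$ and $D(h)=h^4\|q_h\|^2+\|e_h\|^2$. Then $c\le\|q_h\|\le C$ for $0<h\le\delta$, and $\|q_h\|^2\to\theta/4$ as $h\to0$. Moreover*
$$\sup_h|\mathrm{ISE}(h)^{1/2}-D(h)^{1/2}|\le C(U+n^{-1}).\tag{A5}$$

*Proof.* For $t\in[\delta,1-\delta]$,
$$q_h(t)=\int K(z)z^2\int_0^1(1-y)g''(t-yhz)\,dy\,dz.$$
Thus $\|q_h\|$ extends continuously to $[0,\delta]$, with the stated limit at zero. It is positive there by Assumption 3.

On $[\delta,1-\delta]$, the functions $\hat g_h-g$ and $h^2q_h+e_h$ differ by at most $\sup|g'|/(2n)$. The functions $K_h*(vq_h)$ are uniformly Lipschitz and vanish at $0$ and $1$, so
$$\Big|\int vq_he_h\Big|=\Big|\int_0^1\{K_h*(vq_h)\}'Z\Big|\le CU.$$
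Hence $\big|\|h^2q_h+e_h\|^2-D(h)\big|\le Ch^2U$. Division by $D(h)^{1/2}\ge ch^2$ gives (A5). □

*Proof of Theorem* 1. By (A2), $U=O_p(n^{-\alpha/2})=o_p(h_{\rm opt}^2)$. Since $D(\hat h)\ge c\hat h^4$, Lemma A2 gives
$$h_{\rm opt}^4/\mathrm{ISE}(\hat h)=O_p(1).\tag{A6}$$

(i) Put $M=nh_{\rm opt}$, so that $h_{\rm opt}^4\asymp M^{-\alpha}$ and $n\asymp M^{1+\alpha/4}$. Fix $\eta,\zeta>0$, and apply (A2) with $h=\eta h_{\rm opt}$ and $k=\lceil\zeta M\rceil$. Then $na(k)/k\to0$, and so
$$\limsup_n\mathrm{pr}(\|e_h\|^2>h^4)\le C\zeta^{1-\alpha}\eta^{-5}.$$
Letting $\zeta\to0$ and using Lemma A2 shows that $\mathrm{ISE}(h_*)\le C\eta^4h_{\rm opt}^4$ with probability tending to one. As $\eta$ is arbitrary, (A6) gives the result.

(ii) Lemma A1 gives $\|e_{h_0}\|^2=O_p(h_0^4)$ and $U^2=O_p(h_0^5)$. Therefore $\mathrm{ISE}(h_*)\le\mathrm{ISE}(h_0)=O_p(h_0^4)$. Now use (A6) and
$$\frac{4(\alpha+\beta)}{5(1+\beta)}-\frac{4\alpha}{4+\alpha}=\rho.$$

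(iii) By (A4) and Lemma A1, $\|e_h\|^2=O_p(s_nn^{-4/5})$ uniformly for $n^{1/5}h$ in any compact subset of $(0,\infty)$. Hence $\mathrm{ISE}(\tilde h)=O_p(s_nn^{-4/5})$. This is $o_p(h_{\rm opt}^4)$ when $1+\beta>5(4+\alpha)/16$, which is the stated condition. □

Theorem 2 rests on the following lemma.

LEMMA A3. *Let (6) hold with $\beta>0$. For a nonzero Lipschitz function $F$ vanishing outside $[-1,1]$, and a nonrandom sequence $h\to0$ with $nh/k_n\to\infty$, put*
$$T_n(F,h)=nh\|F_h*e\|^2/\{s_nR(F)\}.$$
*Then $T_n(F,h)=O_p(1)$, and $T_n(F,h)-T_n(\tilde F,\tilde h)=o_p(1)$ for any two such pairs.*

*Proof.* Tightness follows from Lemma A1. Let $M\to\infty$ so slowly that $M^6\{h+k_n/(nh)\}\to0$, and likewise for $\tilde h$. Cut the sample into alternating long and short blocks, of lengths $p=\lceil M^2k_n\rceil$ and $k=\lceil Mk_n\rceil$. For either family of blocks, the right side of (A1) is $O(M^{-1-\beta})$. A window of width $2h$ meets $O(nh/p)$ blocks.

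If only the short blocks are kept in $T_n(F,h)$, the resulting form has $E^*$-mean at most $Ck^{2-\alpha}/(ps_n)=O(M^{-\alpha})$. By (A1), it tends to zero in probability under the true law. It therefore suffices to compare the forms $Q$ and $\tilde Q$ obtained from the two pairs by keeping only the long blocks. Both are tight.

Suppose first that the long blocks are independent. Let $Y_j$ be the sum of the errors in block $j$, so that $E(Y_j^2)\le Cp^{2-\alpha}$, and let $\tau_j$ be a design point in that block. Replace the smoothed long-block noise by
$$n^{-1}\sum_jF_h(t-\tau_j)Y_j.$$
Each weight changes by $O\{p/(nh)^2\}$. The mean of $nh/s_n$ times the squared norm of the change is thus at most $C\{p/(nh)\}^2p^{1-\alpha}/s_n\to0$.

After this replacement, $Q$ becomes $(ns_n)^{-1}\sum_{j,l}c_{jl}Y_jY_l$, where
$$|c_{jl}|\le C,\qquad c_{jl}=0\quad(|\tau_j-\tau_l|>2h),\qquad c_{jj}=v(\tau_j)+O(h).$$
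The off-diagonal part has mean zero and variance at most
$$C(ns_n)^{-2}(n/p)(nh/p)\,p^{4-2\alpha}=Ch(p^{1-\alpha}/s_n)^2\to0.$$
The $O(h)$ terms on the diagonal have total absolute mean at most $Chp^{1-\alpha}/s_n\to0$. Hence, under independence, $Q^{1/2}$ and $\tilde Q^{1/2}$ both differ by $o_p(1)$ from
$$\Big\{(ns_n)^{-1}\sum_jv(\tau_j)Y_j^2\Big\}^{1/2}.$$
It follows that $E^*\{(e^{-Q}-e^{-\tilde Q})^2\}\to0$.

Expand the square and apply (A1) to $2Q$, $Q+\tilde Q$ and $2\tilde Q$. The same limit then holds under the true law, and tightness gives $Q-\tilde Q=o_p(1)$. □

*Proof of Theorem* 2. (i) On $[\delta,1-\delta]$ we have $\hat g_{b/2}-\hat g_b=W_b*e+O(b^2+n^{-1})$. Since $nb^5/s_n=(b/h_0)^5\to0$,
$$V_n=R(K)T_n(W,b)+o_p(1)=O_p(1).$$
For fixed $u$, Lemma A3 now gives
$$h_0^{-4}\|e_{uh_0}\|^2=R(K)T_n(K,uh_0)/u=V_n/u+o_p(1).\tag{A7}$$

To make this uniform on $[\zeta,1/\zeta]$, apply (A4) with $H=h_0/\zeta$ and $F=K_{\zeta u}-K_{\zeta u'}$. The map $u\mapsto(K_{\zeta u})'$ is continuous into $L^2$, and $\Omega(H)=O_p(h_0^2)$. Hence $u\mapsto h_0^{-2}\|e_{uh_0}\|$ is stochastically equicontinuous. Since $U=o_p(h_0^2)$, Lemma A2 yields (7).

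(ii) We must exclude bandwidths outside $[\zeta h_0,h_0/\zeta]$ for small $\zeta$. Above this range, $h_0^{-4}D(h)\ge c\zeta^{-4}$.

For small bandwidths, let $h\le H$ and $f=K_H*e_h$. If $L$ is the Lipschitz constant of $v$, then $\{v(s)-LH\}_+\le v(t)$ whenever $|s-t|\le H$. Jensen's inequality gives $\int(v-LH)_+f^2\le\|e_h\|^2$. By (A4), therefore,
$$\|f\|^2\le\|e_h\|^2+CH\,\Omega(2H)^2.$$
Also by (A4), $\|f-e_H\|\le\omega(h/H)\Omega(2H)$, where
$$\omega(y)^2=\sup_{0<z\le y}R\{(K_{1/2})'*K_{z/2}-(K_{1/2})'\}\to0\qquad(y\to0).$$
Take $H=\eta h_0$, with $\eta>\zeta$ fixed. Then, by (A7),
$$\inf_{h\le\zeta h_0}h_0^{-2}\|e_h\|\ge(V_n/\eta)^{1/2}-\omega(\zeta/\eta)\,h_0^{-2}\Omega(2\eta h_0)-o_p(1).$$
Here $h_0^{-2}\Omega(2\eta h_0)$ is tight for each $\eta$, and $1/V_n$ is tight. Choosing first $\eta$ and then $\zeta$ small makes the right side exceed any given constant, with probability as close to one as desired for large $n$.

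By Lemma A2 and Theorem 1(ii), $h_*/h_0$ is therefore bounded away from zero and infinity in probability. The function $\theta u^4/4+V_n/u$ has its unique minimum, $\frac54\theta^{1/5}V_n^{4/5}$, at $u_n=(V_n/\theta)^{1/5}$. This minimum is well separated, uniformly for $V_n$ in compact subsets of $(0,\infty)$. Thus (7) gives $h_*/h_0=u_n+o_p(1)$. Finally $\hat h_{\rm sm}/h_0=(V_n/\hat\theta)^{1/5}=u_n+o_p(1)$, and the assertions follow from (7). □

For the remaining proofs put $h_1=n^{-(\alpha-\beta)/(3+\alpha-\beta)}$. Direct calculation gives
$$n^{1-2\kappa}=h_0^{5\kappa},\qquad h_0^{5\kappa}h_1^{4-5\kappa}=(nh_1)^{-\alpha}=n^{-3\alpha/(3+\alpha-\beta)}.\tag{A8}$$
The sign of $5\kappa-4$ is that of $4\alpha+\beta-3$. The ratio $h_1/h_0$ equals one if $\beta=\alpha/4$, and is a positive power of $n$ if $\beta>\alpha/4$.

*Proof of Theorem* 3. Let $\mathcal H$ consist of the numbers $2^{-j}\delta\ge n^{-1/2}$ with $j\ge0$. For $h\in\mathcal H$,
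$$\|\hat g_h-g-e_h\|\le Bh^2/2+B/(2n)\le Bh^2.$$
Put $\bar e(h)=\max\{\|e_u\|:u\in\mathcal H,\ u\ge h\}$, and fix $h\in\mathcal H$.

If $\hat h_B\le h$, summing over the accepted steps gives $\|\hat g_{\hat h_B}-\hat g_h\|\le\frac83Bh^2$. If $\hat h_B>h$, the algorithm stopped because of the comparison, so
$$2B\hat h_B^2<\tfrac54B\hat h_B^2+2\bar e(h),$$
that is $B\hat h_B^2<\frac83\bar e(h)$. In both cases $\|\hat g_{\hat h_B}-g\|\le4\{Bh^2+\bar e(h)\}$. Hence
$$\mathrm{ISE}(\hat h_B)\le32X,\qquad X=\min_{h\in\mathcal H}\{B^2h^4+\bar e(h)^2\}.$$

For $32B^2n^{-2}\le t\le2B^2\delta^4$, take the largest $h\in\mathcal H$ with $B^2h^4\le t/2$, so that $h\asymp t^{1/4}$. Bound $\mathrm{pr}(\|e_u\|^2>t/2)$ by Markov's inequality or by (A3), and sum the geometric series over $u\ge h$. With (A8), this gives
$$\mathrm{pr}(X>t)\le C\min\{1,\ n^{-\alpha}t^{-1-\alpha/4},\ (h_0^4/t)^{5\kappa/4}\}.\tag{A9}$$
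Smaller $t$ contribute $O(n^{-2})$ to $E(X)$. Larger $t$ contribute at most $2E\|e_\delta\|^2=O(n^{-\alpha})$.

The first two bounds in (A9) give an integral $O(n^{-4\alpha/(4+\alpha)})$, which settles $\beta\le\alpha/4$. Now let $\beta>\alpha/4$. The first and third bounds give $O(h_0^4)$ if $5\kappa>4$, and $O(h_0^4\log n)$ if $5\kappa=4$. If $5\kappa<4$, use the third bound below $t=h_1^4$ and the second above it. By (A8), both parts are $O(r_n)$.

It remains to check that $n^{-\alpha}=O(r_n)$. This is clear in the first two cases defining $r_n$. In the others $\alpha\ge\frac35$, so $\beta(4-5\alpha)\le\alpha$, which is equivalent to $n^{-\alpha}\le h_0^4$. □

*Proof of Proposition* 1. By (8), $\lambda_\ell\sim\alpha(1+\alpha)C_3\ell^{-2-\beta}$. The number of pulses covering a given time is Poisson with mean $\sum\ell\lambda_\ell<\infty$, and all heights are at most one. The process is therefore well defined, strictly stationary and symmetric, with all moments finite.

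Its covariance at lag $k\ge0$ is $\sum_\ell\Delta_\ell(\ell-k)_+$. This equals $\gamma(k)$, because both sequences tend to zero and have the same second differences.

The expected number of pulses covering both $0$ and $k$ is $p_k=\sum_\ell\lambda_\ell(\ell-k)_+=O(k^{-\beta})$. Deleting these pulses makes the errors up to time $0$ independent of those from time $k$ onwards. It changes the process with probability at most $p_k$. Thus $a(k)\le3p_k$. □

The lower bounds in Theorem 4 come from a single long pulse.

LEMMA A4. *For the pulse process there are constants $c,C,H_0>0$ such that, for large $n$ and $n^{-1/4}\le H\le\min(h_1,H_0)$,*
$$\mathrm{pr}\{\mathrm{ISE}(h_*)\ge cH^4\}\ge1-e^{-c\nu}-C\nu^2H^\kappa,\qquad\nu=(h_0/H)^{5\kappa}.$$

*Proof.* Define $\ell$ by $\ell^{2+\beta-\alpha}=n^2H^5$. Then $\ell\to\infty$ uniformly in $H$, and
$$\nu=n\ell^{-1-\beta}=n(n^2H^5)^{-\kappa}.$$
The condition $H\le h_1$ is equivalent to $\ell\le nH$.

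Fix a closed interval $I\subset(\delta,1-\delta)$ of positive length. Mark a pulse if it is positive, has length in $[\ell,2\ell]$, and starts at a time $s$ with $\tau=(s-1)/n\in I$. The number of marked pulses is Poisson, with mean between $c\nu$ and $C\nu$. The contribution of a marked pulse to $e$ is supported in $[\tau,\tau+2H]$, and has integral between $H^{5/2}$ and $2H^{5/2}$.

Let $Z^-$ denote $Z$ computed without that pulse. For a small constant $\eta$, call the pulse good if
$$\int_0^1|Z^-|\le\eta H^2,\qquad\int_{\tau-3H}^{\tau+5H}|Z^-(u)-Z^-(\tau)|\,du\le\tfrac12H^{7/2}.\tag{A10}$$

Suppose that a good pulse exists. Let $\psi$ equal one on $[\tau-H,\tau+3H]$, vanish outside $[\tau-2H,\tau+4H]$, and be linear in between. For $h\le H$, the function $K_h*\psi$ equals one on the pulse, vanishes outside $[\tau-3H,\tau+5H]$, and has Lipschitz constant at most $1/H$. Integration by parts and (A10) give
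$$\int\psi e_h=\int(K_h*\psi)e\ge\tfrac12H^{5/2}.$$
For small $H_0$, $v$ is bounded below on the support of $\psi$. The Cauchy–Schwarz inequality then gives $\|e_h\|\ge cH^2$.

For $h\ge H$ we have $h^2\|q_h\|\ge cH^2$. Thus $D(h)^{1/2}\ge cH^2$ for every $h$. Also $U+n^{-1}\le\eta H^2+2H^{5/2}+H^4$. If $\eta$ and $H_0$ are small, (A5) gives $\mathrm{ISE}(h_*)\ge cH^4$.

It remains to count the marked pulses that are not good. For a Poisson process $\Pi$ with intensity $\Lambda$, the Mecke equation (Last & Penrose, 2018, Ch. 4) states that
$$E\sum_{\pi\in\Pi}f(\pi,\Pi-\delta_\pi)=\int E\{f(\pi,\Pi)\}\,\Lambda(d\pi)\qquad(f\ge0),$$
where $\delta_\pi$ is a unit mass. The expected number of such pulses is therefore at most $C\nu$ times the supremum over $\tau$ of the probability that (A10) fails with $Z$ in place of $Z^-$.

By (A3) with $N=m=n$, the first inequality fails with probability at most $Cn(n^2H^4)^{-\kappa}=C\nu H^\kappa$. If the second fails, the average of $H^{-2}\{Z(u)-Z(\tau)\}^2$ over $[\tau-3H,\tau+5H]$ exceeds $H^3/256$. By (A3) with $N\asymp m=nH$, this has probability at most $CnH(n^2H^5)^{-\kappa}=C\nu H$.

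A good pulse therefore exists with probability at least $1-e^{-c\nu}-C\nu^2H^\kappa$. □

*Proof of Theorem* 4. (i) Write $h=h_0$. By (A7), it suffices to find the limit law of $nh\|e_h\|^2/s_n$. Let $p=k_n\log n$, so that $p=o(nh)$. The expected number of pulses longer than $p$ that meet the sample is $O(np^{-1-\beta}+p^{-\beta})\to0$, so we discard them. For large $n$, the remaining pulses that start before time $1$ do not affect $e_h$ on the support of $v$.

Write $e_h=\sum_\pi\sigma_\pi P_\pi$, where $\sigma_\pi$ is the sign of pulse $\pi$ and $P_\pi$ is its smoothed unsigned contribution. Let $\ell_\pi$ be its length, $\tau_\pi$ its rescaled starting point and $\mu_\pi=\ell_\pi^{1+(\beta-\alpha)/2}/n$ its mass. Uniformly in the pulses,
$$\|P_\pi\|^2=h^{-1}\mu_\pi^2\{R(K)v(\tau_\pi)+o(1)\},\qquad0\le\int vP_\pi P_{\pi'}\le Ch^{-1}\mu_\pi\mu_{\pi'}.$$
The last integral vanishes if $|\tau_\pi-\tau_{\pi'}|>3h$.

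We have $\sum_{\ell\le p}\lambda_\ell\ell^{2+\beta-\alpha}\le Cp^{1-\alpha}$. By independence of the signs and of the Poisson counts, the off-diagonal part of $nh\|e_h\|^2/s_n$ has second moment at most $Ch(p^{1-\alpha}/s_n)^2\to0$. The diagonal part is
$$\sum_\pi\{R(K)v(\tau_\pi)+o(1)\}(\ell_\pi/k_n)^{2+\beta-\alpha}.$$

For continuous $f\ge0$, minus the logarithm of the Laplace transform of $\sum_\pi f(\tau_\pi)(\ell_\pi/k_n)^{2+\beta-\alpha}$ is
$$\sum_{s=0}^{n-1}\sum_{\ell\le p}\lambda_\ell\big[1-\exp\{-zf(s/n)(\ell/k_n)^{2+\beta-\alpha}\}\big].$$
Put $y=\ell/k_n$ and use $n=k_n^{1+\beta}$. By dominated convergence, with bound $C\min(y^{-\alpha},y^{-2-\beta})$, the limit is
$$\alpha(1+\alpha)C_3\int_0^1\!\!\int_0^\infty\frac{1-\exp\{-zf(t)y^{2+\beta-\alpha}\}}{y^{2+\beta}}\,dy\,dt=\frac{\alpha(1+\alpha)C_3\Gamma(1-\kappa)}{1+\beta}\,z^\kappa\int_0^1f^\kappa.$$
Taking $f=1$ shows that the $o(1)$ terms are negligible. Taking $f=R(K)v$ gives $V_n\to V$ in distribution.

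Since $V>0$ almost surely, Theorem 2(ii) applies and gives the assertions about $\hat h_{\rm sm}$ and $h_*$. Moreover $\|e_{h_{\rm opt}}\|^2=O_p(h_0^5/h_{\rm opt})=o_p(h_{\rm opt}^4)$. Lemma A2 then gives $h_{\rm opt}^{-4}\mathrm{ISE}(h_{\rm opt})\to\theta/4$ in probability, and the limit for $\mathrm{RISE}(h_{\rm opt})$ follows.

(ii) Here $h_0=h_1\asymp h_{\rm opt}$. For fixed $\zeta\in(0,1)$, Lemma A4 with $H=\zeta h_0$ gives
$$\liminf_n\mathrm{pr}\{\mathrm{ISE}(h_*)\ge c\zeta^4h_0^4\}\ge1-\exp(-c\zeta^{-5\kappa}).$$
Thus $h_{\rm opt}^4/\mathrm{ISE}(h_*)=O_p(1)$. Lemmas A1 and A2 give $\mathrm{ISE}(h_{\rm opt})=O_p(h_{\rm opt}^4)$.

(iii) For $h_0\le H\le\min(h_1,H_0)$ we have $\nu\le1$. After reducing $H_0$ if necessary, Lemma A4 gives
$$\mathrm{pr}\{\mathrm{ISE}(h_*)\ge cH^4\}\ge c(h_0/H)^{5\kappa}.\tag{A11}$$
Taking $H=h_0$ gives $E\{\mathrm{ISE}(h_*)\}\ge ch_0^4$. This covers $\beta=\alpha/4$ and $4\alpha+\beta>3$.

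Taking $H=\min(h_1,H_0)\asymp h_1$ gives the bound $ch_0^{5\kappa}h_1^{4-5\kappa}$. By (A8), this covers $4\alpha+\beta<3$.

Finally, if $4\alpha+\beta=3$ and $\beta>\alpha/4$, then $5\kappa=4$. Integrating (A11) with respect to $H^4$ gives the bound $ch_0^4\log\{\min(h_1,H_0)/h_0\}\ge ch_0^4\log n$. □
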